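# A Short Proof of Sparse Recovery for Greedy Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature selection is an inexpensive way to look for a sparse value function. Painter-Wakefield and Parr showed that one such method, OMP-BRM, recovers an $m$-sparse value function in at most $m$ iterations, given exact data and Tropp's recovery condition on the Bellman-transformed features. Their proof rests on Tropp's analysis of orthogonal matching pursuit (OMP). This paper proves the same theorem directly, by bounding the correlation of the selected feature by a multiple of itself. The estimate is a scalar form of Tropp's. The simplification is in the argument around it, which needs no selection ratio, no operator norms, and no proof that each step makes progress. We also give a simple counterexample to recovery by the related algorithm OMP-TD in an orthonormal basis, for every sparsity level and every discount in $(0,1)$. For the indicator basis and exact data, we show that OMP-TD does succeed when the discount is below $1/2$.

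## 1. Introduction

A reinforcement learning (RL) algorithm often has many more candidate features than it needs. Orthogonal matching pursuit chooses among them one at a time: it takes the feature best correlated with the current residual and then refits. Since it never withdraws a choice, one would like to know when all of its choices are right.

Painter-Wakefield & Parr (2012) studied this question for two policy evaluation algorithms. They showed that OMP-TD can fail even in an orthonormal basis. Their main theorem is that OMP-BRM, given exact data, recovers an $m$-sparse value function in at most $m$ iterations if the features, after multiplication by $I-\gamma P$, satisfy the condition of Tropp (2004). The proof transfers sparsity from the value function to the reward and then appeals to Tropp's theorem for regression.

This paper proves that theorem, with the same hypotheses and conclusion, without invoking their lemma or Tropp's theorem. The usual analysis shows that at each step some correct feature beats every incorrect one. We examine only the feature that the algorithm accepts. Its correlation $c_j$ is positive and satisfies $c_j\le\|a\|_1c_j$, where $a$ holds the coefficients of its projection onto the correct features. Hence $\|a\|_1\ge1$, and Tropp's condition says that only a correct feature can have this property.

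The complete proof is in Section 4.2. Section 4.1 revisits the negative result, Section 4.3 applies the same argument in two nearby settings, and Section 5 identifies the steps of earlier proofs that have been removed.

## 2. Framework and Notation

A Markov reward process (MRP) on $n$ states consists of a stochastic matrix $P$, a reward vector $R$, and a discount $\gamma\in[0,1)$. Its value function $V^*$ solves the *Bellman equation*

$$(I-\gamma P)V^*=R. \tag{1}$$

Each entry of $Pv$ is an average of entries of $v$, so

$$\|(I-\gamma P)v\|_\infty\ge(1-\gamma)\|v\|_\infty. \tag{2}$$

In particular, $I-\gamma P$ is invertible and (1) has exactly one solution.

The features $\varphi_1,\dots,\varphi_k$ are the columns of $\Phi\in\mathbb R^{n\times k}$. They need not be normalized, and $k$ may exceed $n$. We write

$$X=\Phi-\gamma P\Phi,$$

with columns $x_i$. A set used as a subscript selects columns of a matrix or entries of a vector.

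The vector $V^*$ is *$m$-sparse in $\Phi$* if it is a linear combination of $m$ features and of no fewer. We then fix $w^*$ with $V^*=\Phi w^*$, supported on a set $opt$ of size $m$. Minimality makes the columns of $\Phi_{opt}$ independent, and by (2) so are those of $X_{opt}$.

For a matrix $A$ with independent columns, let $A^\dagger=(A^TA)^{-1}A^T$. Multiplying out gives the one fact about least squares that we need:

$$A^T(y-AA^\dagger y)=0\quad\text{for every }y. \tag{3}$$

## 3. Prior Art

### 3.1. OMP for Regression

**Algorithm 1** OMP

**Input:** matrix $X$, target $y$, threshold $\beta\ge0$. Start with $\mathcal I=\emptyset$ and $w=0$.

1. Set $r\leftarrow y-Xw$, and $c_i\leftarrow|x_i^Tr|$ for all $i$.
2. Let $j$ maximize $c_i$ over $i\notin\mathcal I$. If $c_j\le\beta$, return $w$.
3. Add $j$ to $\mathcal I$ and set $w_{\mathcal I}\leftarrow X_{\mathcal I}^\dagger y$.
4. If $\mathcal I$ contains every index, return $w$. Otherwise go to step 1.

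Ties may be broken arbitrarily. As usual, an *iteration* is a pass that adds a feature. The final stopping test leaves $w$ unchanged and is not counted. We quote the classical guarantee for context only.

**Theorem 1** (Tropp, 2004) *Let $y$ be $m$-sparse in $X$ with support $opt$, and let $\|X_{opt}^\dagger x_i\|_1<1$ for each $i\notin opt$. Then OMP with $\beta=0$ finds this representation of $y$ in $m$ iterations.*

### 3.2. Proofs of Exact Recovery

Tropp's proof studies the ratio of the largest correlation outside $opt$ to the largest correlation inside it. He inserts the projector onto the span of $X_{opt}$, bounds the ratio by an $\ell_\infty$ operator norm, transposes to obtain an $\ell_1$ operator norm, and evaluates that norm as a maximum column sum. Textbook accounts first derive recovery from a strict inequality between the two largest correlations, and then translate that inequality into Tropp's condition (Foucart & Rauhut, 2013, Section 3.2; Lu, 2026, Theorem 10.2 and Remark 10.3).

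The geometric meaning of the condition is also known. Each incorrect feature projects into the relative interior of the symmetric convex hull of the correct ones (see Dyer et al., 2013, and the polytope analysis of Plumbley, 2005). Projection of one incorrect vector at a time appears, for example, in Li et al. (2026), and we use it below. Saad et al. (2020) observe that, under the recovery condition, vanishing correlations signal that the support has been found. Wang & Shim (2011) give an elementary recovery proof under the stronger hypothesis of mutual incoherence.

## 4. OMP for RL

We use the two algorithms as defined by Painter-Wakefield & Parr (2012), with exact next features $\Phi'=P\Phi$.

*OMP-BRM* is Algorithm 1 with $X=\Phi-\gamma P\Phi$ and $y=R$.

*OMP-TD*, which also appears in Johns (2010), has the same residual $r=R-Xw$. It scores features by $c_i=|\varphi_i^Tr|/n$ and refits by $w_{\mathcal I}\leftarrow(\Phi_{\mathcal I}^TX_{\mathcal I})^{-1}\Phi_{\mathcal I}^TR$.

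For both algorithms, $r=0$ says that $\Phi w$ solves (1), that is, $\Phi w=V^*$.

### 4.1. Sparse Recovery in OMP-TD

The original counterexample has $m=3$ and forces a wrong first choice when $\gamma+\gamma^2+\gamma^3>1$. It uses a state whose negative reward cancels its future value. Spreading one feature over many such states removes both restrictions.

**Theorem 2** *For every $m\ge1$ and $\gamma\in(0,1)$, there are an MRP and an orthonormal basis in which $V^*$ is $m$-sparse, but OMP-TD with $\beta=0$ does not recover $V^*$ in $m$ iterations.*

**Proof** (By counterexample) Take $m$ absorbing states with reward $1-\gamma$, and $N$ other states with reward $-\gamma$ that move to the first absorbing state. Let $\varphi_1,\dots,\varphi_m$ be the indicators of the absorbing states, and let $\varphi_{m+1}$ be $N^{-1/2}$ times the indicator of the remaining states. Extend these vectors to an orthonormal basis. Then

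$$V^*=\varphi_1+\dots+\varphi_m,\qquad R=(1-\gamma)V^*-\gamma\sqrt N\,\varphi_{m+1}.$$

Choose $N$ with $\gamma\sqrt N>1-\gamma$. The initial residual is $R$, so the first feature added is $\varphi_{m+1}$. After $m$ iterations, at least one of $\varphi_1,\dots,\varphi_m$ is still missing. □

### 4.2. Sparse Recovery in OMP-BRM

The next statement is Theorem 3 of Painter-Wakefield & Parr (2012).

**Theorem 3** *Let $V^*$ be $m$-sparse in $\Phi$ with support $opt$, and suppose that $X=\Phi-\gamma P\Phi$ satisfies*

$$\|X_{opt}^\dagger x_i\|_1<1\quad\text{for every }i\notin opt. \tag{4}$$

*Then OMP-BRM, run with $\Phi'=P\Phi$, reward $R$, and $\beta=0$, takes at most $m$ iterations and returns $w$ with $\Phi w=V^*$.*

**Proof** By (1), the residual is always $r=X(w^*-w)$. By (3), $c_i=0$ for $i\in\mathcal I$, so the index $j$ chosen in step 2 has $c_j=\|X^Tr\|_\infty$.

Suppose that $\mathcal I\subseteq opt$, as holds at the start, and that $j$ is about to be added. Let $a=X_{opt}^\dagger x_j$. By (3), $x_j-X_{opt}a$ is orthogonal to the span of $X_{opt}$, which contains $r$. Therefore

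$$0<c_j=|a^TX_{opt}^Tr|\le\|a\|_1\,c_j. \tag{5}$$

So $\|a\|_1\ge1$, and $j\in opt$ by (4).

Thus $\mathcal I$ never leaves $opt$, and the algorithm stops after at most $m$ iterations. Under either stopping rule $X^Tr=0$, so $r^Tr=(w^*-w)^TX^Tr=0$. Hence $\Phi w=V^*$. □

Since $w$ is supported in $opt$ and $\Phi_{opt}$ has independent columns, we also have $w=w^*$. Taking $\gamma=0$ therefore gives Theorem 1.

### 4.3. Sparse Recovery Behavior

An inequality that bounds $c_j$ by a fraction of itself tolerates an additive error. This gives a deterministic statement about perturbed rewards, of the kind known for noisy regression from Zhang (2009) and Cai & Wang (2011).

**Proposition 1** *Let $V^*$ be $m$-sparse in $\Phi$ with support $opt$, and let $\epsilon\in\mathbb R^n$. Suppose that $\mu\in[0,1)$ and $\eta\ge0$ satisfy*

$$\|X_{opt}^\dagger x_i\|_1\le\mu,\qquad |(x_i-X_{opt}X_{opt}^\dagger x_i)^T\epsilon|\le\eta\qquad\text{for every }i\notin opt.$$

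*Then OMP-BRM, run with $\Phi'=P\Phi$, reward $R+\epsilon$, and $\beta\ge\eta/(1-\mu)$, adds only indices in $opt$.*

**Proof** Now $r=X(w^*-w)+\epsilon$, and the chosen index still has $c_j=\|X^Tr\|_\infty$. If $\mathcal I\subseteq opt$ and $j\notin opt$, then with $a=X_{opt}^\dagger x_j$,

$$c_j=|a^TX_{opt}^Tr+(x_j-X_{opt}a)^T\epsilon|\le\mu c_j+\eta.$$

Hence $c_j\le\beta$, and the algorithm stops without adding $j$. □

OMP-TD scores features with $\Phi$ but forms residuals with $X$. Pursuit with two such matrices has been studied by Schnass & Vandergheynst (2008) and Lee et al. (2012). For the indicator basis, our argument carries over with (2) in place of the projection.

**Proposition 2** *Let $\Phi=I$, $\Phi'=P$, and $\gamma<1/2$. If $V^*$ is $m$-sparse in $\Phi$, then OMP-TD with $\beta=0$ returns $V^*$ in at most $m$ iterations.*

**Proof** The refit is well defined because every principal submatrix of $I-\gamma P$ is strictly diagonally dominant. It makes $r$ vanish on $\mathcal I$, so the chosen index has $|r_j|=\|r\|_\infty$. Put $e=V^*-w$, so that $r=e-\gamma Pe$. If $\mathcal I\subseteq opt$ and $j\notin opt$, then $e_j=0$, and (2) gives

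$$|r_j|\le\gamma\|e\|_\infty\le\frac{\gamma}{1-\gamma}\,|r_j|.$$

Since $\gamma<1/2$, this forces $r_j=0$, and $j$ is not added. The algorithm therefore stops after at most $m$ iterations, and it stops only when $r=0$. □

The constant $1/2$ cannot be increased. For $\gamma>1/2$, the construction in Theorem 2 works with $N=1$, and its basis then consists of indicators.

## 5. Comparison of Proofs

Table 1 compares Section 4.2 with the reduction to regression followed by the standard proof of Theorem 1.

*Table 1.* The steps in two proofs of Theorem 3.

| Task | Reduction and standard proof | Section 4.2 |
|---|---|---|
| Pass from values to rewards | Sparsity transfer lemma | The identity $r=X(w^*-w)$ |
| Track the selection | Two maxima, inside and outside $opt$ | One number, $c_j$ |
| Apply condition (4) | Operator norm, duality, column sums | One projection and the triangle inequality |
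| Obtain strictness | The maximum inside $opt$ must be shown positive | The algorithm has just tested $c_j>0$ |
| Conclude | All of $opt$ is selected, so the fit is exact | $X^Tr=0$ gives $r^Tr=0$ |

The first row is only a compression, and the saving in the third is already available from the geometric view in Section 3.2. With both of these, the standard proof still compares two maxima. It must then argue that a nonzero residual correlates with some correct feature, and separately that the fit is exact once the correct features run out.

Our proof makes no such comparison, and it replaces those two arguments with one calculation at termination. It never asks whether the residual is nonzero at an intermediate step, or whether every correct feature gets selected. The earlier proofs are already short, so this is an economy of steps. The estimate behind (5) remains Tropp's.

## 6. Conclusions and Future Work

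With exact data and condition (4), sparse recovery by OMP-BRM follows from two observations. Any accepted feature satisfies (5) and so lies in $opt$, and the algorithm can stop only at a solution of the Bellman equation. The same pattern excludes incorrect features under reward perturbations when the threshold is large enough. It also gives recovery for OMP-TD in the indicator basis when $\gamma<1/2$.

Two questions raised by Painter-Wakefield and Parr are not settled here. Proposition 1 does not cover sampled transitions, which perturb $X$ itself. Proposition 2 does not explain the good performance of OMP-TD with rich dictionaries or discounts near one. In each case, a bound on the winning correlation in terms of itself would be a natural thing to seek.
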